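\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ent}{\mathrm{Ent}}
\allowdisplaybreaks

\title{\bf Choosing among Matching Weights in Panel Data Fusion:\\ The Sharp Minimax Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synthetic control data fusion estimates a causal effect without a pre-intervention period by weighting $J$ donors to match the treated unit in an auxiliary reference domain. When $J$ is large, many weight vectors may match, some only by chance. In this paper, we ask which of them should be used, and whether the donors' outcomes in the target domain can help with the choice. Let $a$ and $b$ be the scales of the reference-only and target-only variation, and suppose that the treated unit lies in the latent convex hull of the donors. We show that every rule that chooses matching weights without the target outcomes has worst-case bias $\{a+o(1)\}\sqrt{2\log J}$. Over all estimators of moderate variance, the minimax bias is $\{C^*+o(1)\}\sqrt{2\log J}$. Here $C^*=\frac12\sqrt{a^2+b^2}$ if $b<a$ and the domains share at least two latent factors, and $C^*=ab/\sqrt{a^2+b^2}$ otherwise. With two or more shared factors, a simple rule is optimal: use the maximum-entropy matching weights if their effective number of donors is at least $J^{a^2/(a^2+b^2)}$, and otherwise average the highest and the lowest matching synthetic control. Our upper bounds require no knowledge of the loadings or of the sub-Gaussian noise distributions.\\

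\noindent{\bf Keywords:} Causal Inference; Data Fusion; Synthetic Control; Minimax Bias; Entropy Balancing
\end{abstract}

\section{Introduction}\label{sec:intro}

When a treatment begins at the same time as data collection, there is no pre-intervention period in which to fit a synthetic control. \citet{yang} propose to fit it in a related \emph{reference domain}, such as a second sub-population of the same cities, and to transfer the weights to the \emph{target domain}. Their model allows each domain to have latent factors of its own. Their bias bound treats these two kinds of factors very differently. Reference-only factors contribute a term of order $\sqrt{\log J}$ that persists however long the reference panel is, whereas target-only factors do not appear.

That bound holds for all weights that match the reference data and the covariates and are computed from them alone. With many donors the set of matching weights can be large, and the bound does not say which element to take. It also leaves unused the donors' target outcomes, which are observed and unaffected by the treatment. This raises the question that we study: \emph{which matching weights are best, and how much can the target outcomes help in finding them?}

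We answer this question with exact leading constants. If the target outcomes are ignored, all choices have the same worst-case bias to first order. If they are used, the constant strictly decreases, by a factor of up to two when the domains share at least two latent factors. The size of the gain is governed by the target-only variation. We attain the optimal constant with convex matching weights, and we show that negative weights or outcome models cannot improve on it. In particular, the $\sqrt{\log J}$ term of \citet{yang} cannot in general be removed by changing the estimator.

Upper bounds on the bias from matching by chance appear in \citet{adh}, \citet{bfr} and \citet{sun}. \citet{fp} show that noise can leave the synthetic control estimator asymptotically biased, while \citet{ferman} and \citet{liao} obtain positive results when the oracle weights are spread over many donors. \citet{farias} give minimax rates up to logarithmic factors for low-rank panels. To our knowledge, neither a lower bound over all estimators that matches the $\sqrt{\log J}$ term nor the optimal constant was known, even for the ordinary synthetic control model, which is a special case of ours.

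Our estimator combines two existing ideas. The first is to select among balancing weights with a penalty \citep{al,liao}, in our case the entropy criterion of \citet{hain}. The second is to compute the range of estimates over all compatible weights, as \citet{fr}, \citet{liu} and \citet{koo} do for sensitivity analysis and partial identification. Taking the center of a feasible set is the basic principle of optimal recovery \citep{mr}, which \citet{fv} apply to panels with an ellipsoidal signal class. Donor outcomes from the treatment period are also used to adjust weights by \citet{wang}. Our contribution is to show that one number, the largest entropy of a matching weight vector, determines which of the two ideas to use, and that the resulting rule is minimax.

Section~\ref{sec:desc} sets up the model. Section~\ref{sec:ref} treats weights that ignore the target outcomes, and Section~\ref{sec:em} presents our estimators. Section~\ref{sec:minimax} gives the lower bound and the main result, and Section~\ref{sec:conc} concludes. The proofs are in the Appendix.

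\section{Problem Description}\label{sec:desc}

We use the setting of \citet{yang}. Unit $1$ is treated in all $S$ periods of the target domain, and the donors $i=2,\dots,J+1$ are never treated. For each unit we observe target outcomes $Y_{i,s}$ with covariates $X_i\in\R^{d_t}$, and reference outcomes $\bar F_i=(F_{i,1},\dots,F_{i,T})^\top$ with covariates $Z_i\in\R^{d_r}$. Write $Y_i=S^{-1}\sum_sY_{i,s}$ and $Y=(Y_2,\dots,Y_{J+1})^\top$. A random vector $G$ is sub-Gaussian with proxy $\sigma^2$ if $\E \exp(\lambda^\top G)\le \exp(\sigma^2\|\lambda\|^2/2)$ for all $\lambda$.

\begin{assumption}[Factor model]\label{a:factor}
The outcomes satisfy
\begin{align*}
Y_{i,s}&=\varrho_s+\varphi_s^\top X_i+\vartheta_s^\top\mu_i+\tilde\vartheta_s^\top\tilde\mu_i^Y+\alpha_{s}\mathbf 1\{i=1\}+\varepsilon_{i,s},\\
F_{i,t}&=\rho_t+\phi_t^\top Z_i+\theta_t^\top\mu_i+\tilde\theta_t^\top\tilde\mu_i^F+\epsilon_{i,t}.
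\end{align*}
\begin{enumerate}
\item The covariates, intercepts, loadings, effects $\alpha_s$ and shared factors $\mu_i\in\R^{d_u}$ are nonrandom.
\item The families $\{\tilde\mu_i^F\}$, $\{\tilde\mu_i^Y\}$, $\{\epsilon_{i,t}\}$ and $\{\varepsilon_{i,s}\}$ are independent of each other. Each is i.i.d.\ and sub-Gaussian, with proxies $\tau^2$, $\tau^2$, $\sigma_F^2$ and $\sigma_Y^2$, respectively. Here $\tilde\mu_i^F\in\R^{d_F}$.
\item For all $s$, $\|\varphi_s\|\le\bar\varphi$, $\|\vartheta_s\|\le\bar\vartheta$ and $\|\tilde\vartheta_s\|\le\bar{\tilde\vartheta}$. The matrices $\Phi,\Theta,\tilde\Theta$ with rows $\phi_t^\top,\theta_t^\top,\tilde\theta_t^\top$ satisfy $\|\Phi\|_{\rm op}\le\sqrt T\bar\phi$, $\|\tilde\Theta\|_{\rm op}\le\sqrt T\bar{\tilde\theta}$ and $\lambda_{\min}(\Theta^\top\Theta)\ge T\underline\xi>0$.
\end{enumerate}
\end{assumption}

The parameter of interest is $\psi_0=S^{-1}\sum_s\alpha_s$. Assumption~\ref{a:factor} differs from the model of \citet{yang} in three respects. We treat the $\mu_i$ as fixed and the noise families as independent. We take the target shocks to be i.i.d.\ sub-Gaussian. Finally, we bound $\Phi$ and $\tilde\Theta$ in operator norm, which is the form used in their proof, and we need no upper bound on $\Theta$.

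Let $\Delta$ be the simplex of weights $w=(w_2,\dots,w_{J+1})^\top$. Sums over $i$ run over the donors.

\begin{assumption}[Convex hull]\label{a:hull}
There is a $w^\circ\in\Delta$ with $(X_1,Z_1,\mu_1)=\sum_iw_i^\circ(X_i,Z_i,\mu_i)$.
\end{assumption}

Assumption~\ref{a:hull} says that a correct synthetic control exists. It may involve only a few donors, and we do not know which. It replaces the requirement of \citet{yang} that the observed data match with probability one.

Fix $S\ge1$, $T\ge d_u\ge1$, $d_F\ge2$, the covariate dimensions and the constants in Assumption~\ref{a:factor}. Let $\M_J$ be the class of all models satisfying both assumptions. The leading terms of our results depend on the constants only through
\[
a^2:=\frac{\bar\vartheta^2}{\underline\xi}\Big(\bar{\tilde\theta}^2\tau^2+\frac{\sigma_F^2}{T}\Big),
\qquad
b^2:=\bar{\tilde\vartheta}^2\tau^2+\frac{\sigma_Y^2}{S}.
\]
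Thus $a$ measures the reference-only variation after transfer to the target domain, and $b$ measures the target-only variation. We assume $a>0$ and write
\[
\nu:=\sqrt{a^2+b^2},\qquad h:=ab/\nu,\qquad L:=\sqrt{2\log J}.
\]

The mismatch of a weight vector is
\[
\delta(w):=\max\bigg\{\frac{\|\bar F_1-\sum_iw_i\bar F_i\|}{\sqrt T},\ \frac{\|Z_1-\sum_iw_iZ_i\|}{\sqrt{d_r}},\ \frac{\|X_1-\sum_iw_iX_i\|}{\sqrt{d_t}}\bigg\}.
\]
The three matching conditions of \citet{yang} say that $\delta(w)\le c$. We define the \emph{matching set}
\[
\W:=\Big\{w\in\Delta:\ \delta(w)\le\max\big(c,\ \min_{w'\in\Delta}\delta(w')\big)\Big\},
\]
which is nonempty, compact and convex. Two further constants enter only the remainder terms:
\[
\Lambda:=\bar\varphi\sqrt{d_t}+\bar\vartheta\,\underline\xi^{-1/2}\big(1+\bar\phi\sqrt{d_r}\big),\qquad \sigma_0^2:=d_F\bar{\tilde\theta}^2\tau^2+\sigma_F^2 .
\]
Except in Theorem~\ref{t:em}, we take $c=4\sigma_0\sqrt{\log\log J}$. All $O(\cdot)$ terms refer to $J\to\infty$ and are uniform over $\M_J$ and over $T$, $S$ and $d_u$.

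\section{Reference-Based Data Fusion}\label{sec:ref}

For weights $w\in\Delta$, let $\hat\psi(w):=Y_1-w^\top Y$. We call a rule for choosing $w\in\Delta$ \emph{reference-based} if it depends only on $(\bar F_i,Z_i,X_i)_{i\le J+1}$. The algorithm of \citet{yang} is of this type. So are least squares on the simplex, its penalized versions and entropy balancing.

\begin{theorem}\label{t:ref}
Every reference-based rule satisfies
\[
\sup_{\M_J}\big|\E[\hat\psi(w)]-\psi_0\big|\ \ge\ aL-O\big(\sqrt{\log\log J}\big).
\]
If the rule takes values in $\W$, the left-hand side is also at most $aL+O(\sqrt{\log\log J})$.
\end{theorem}

Theorem~\ref{t:ref} shows that no penalty or matching budget can improve the leading term. Any improvement within the simplex must use the target outcomes.

\section{Entropy--Midrange Data Fusion}\label{sec:em}

\subsection{Any Number of Shared Factors}

Let $w^+$ and $w^-$ maximize and minimize $w^\top Y$ over $\W$. With high probability $w^\circ\in\W$, so these two synthetic controls bracket the correct one. Each overfits by at most about $\nu L$, and they do so in opposite directions. Their average, the \emph{midrange}, therefore has error at most about $\nu L/2$.

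This bound is poor when $b$ is large. To improve it, let $\Ent(w):=-\sum_iw_i\log w_i$ and let $w^{e}$ maximize $\Ent$ over $\W$. We interpret $\exp\{\Ent(w^e)\}$ as an effective number of donors. If this number is large, then $w^e$ is too diffuse to fit much reference noise, and it is a good choice itself. If it is small, then the whole set $\W$ is too small to fit much target noise, and the bound for the midrange improves. Algorithm~\ref{alg} switches between the two.

\begin{algorithm}[ht]
\textbf{Input:} $(\bar F_i,Z_i,X_i,Y_i)_{i=1}^{J+1}$, the tolerance $c$, and the ratio $b/a$.\\
\textbf{Calculate:} $w^e=\arg\max_{w\in\W}\Ent(w)$.\\
\eIf{$\exp\{\Ent(w^e)\}\ge J^{a^2/(a^2+b^2)}$}{set $\hat w=w^e$.}{find $w^+\in\arg\max_{w\in\W}w^\top Y$ and $w^-\in\arg\min_{w\in\W}w^\top Y$, and set $\hat w=(w^++w^-)/2$.}
\textbf{Return} $\hat\psi^{em}=Y_1-\hat w^\top Y$.
\caption{Entropy--midrange data fusion}\label{alg}
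\end{algorithm}

The algorithm solves at most three convex programs. Its weights lie in $\W$, so they are an ordinary matching synthetic control. They do not depend on the treated unit's target outcomes. Define
\[
C(a,b):=\begin{cases}\nu/2,& b\le a,\\ h,& b\ge a.\end{cases}
\]
Note that $h\le C(a,b)$ and $a/2\le C(a,b)<a$. We have the following finite-sample guarantee.

\begin{theorem}\label{t:em}
Under Assumptions~\ref{a:factor} and \ref{a:hull}, for all $c>0$ and $x>0$,
\[
\PP\Big(|\hat\psi^{em}-\psi_0|>C(a,b)L+\Lambda c+4\nu\sqrt x\Big)\le 12\exp(-x)+\sqrt2\exp\Big(-\frac{c^2}{8\sigma_0^2}\Big).
\]
\end{theorem}

\begin{corollary}\label{c:em}
With $c=4\sigma_0\sqrt{\log\log J}$, the variance of $\hat\psi^{em}$ is $O(\log J)$, and
\[
\big|\E[\hat\psi^{em}]-\psi_0\big|\le\E|\hat\psi^{em}-\psi_0|\le C(a,b)L+O\big(\sqrt{\log\log J}\big).
\]
\end{corollary}

\begin{remark}\label{r:mid}
If the midrange is always used, both results hold with $\nu/2$ in place of $C(a,b)$. Hence the ratio $b/a$ is needed only when $b>a$.
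\end{remark}

\subsection{A Single Shared Factor}

When $d_u=1$ and $b<a$, one can do better by exchanging the roles of the two domains. For each candidate value of the counterfactual, we balance the \emph{target} outcomes to that value and then examine the fit in the reference domain. For an integer $j$, let
\[
\mathcal V_j:=\Big\{w\in\Delta:\ \textstyle\sum_iw_iX_i=X_1,\ \sum_iw_iZ_i=Z_1,\ j\le w^\top Y\le j+1\Big\}.
\]
Call $j$ \emph{active} if some $w\in\mathcal V_j$ has $\delta(w)\le c$. For active $j$, let $w^j$ maximize $\Ent$ over $\mathcal V_j$, and set
\[
D_j:=\begin{cases}\delta(w^j),&\Ent(w^j)\ge (b^2/\nu^2)\log J,\\ -1,&\text{otherwise.}\end{cases}
\]
Given a constant $K$, call an active $j$ \emph{plausible} if $D_k>D_j$ for every active $k$ with $|k-j|>2hL+K\sqrt{\log\log J}$. Let $\hat\psi^{one}$ be $Y_1$ minus the midpoint of the smallest and largest plausible integers. If there are none, let $\hat\psi^{one}=\hat\psi^{em}$.

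\begin{theorem}\label{t:one}
Suppose Assumptions~\ref{a:factor} and \ref{a:hull} hold with $d_u=1$ and $b<a$. If $K$ is a large enough constant, then $\hat\psi^{one}$ has variance $O(\log J)$, and
\[
\E|\hat\psi^{one}-\psi_0|\le hL+O\big(\sqrt{\log\log J}\big).
\]
\end{theorem}

\section{The Minimax Bias}\label{sec:minimax}

We now show that these constants cannot be improved. An estimator is any measurable function of the data from both domains. Set
\[
C^*:=\begin{cases}\frac12\sqrt{a^2+b^2},& d_u\ge2\text{ and }b<a,\\[1mm] ab/\sqrt{a^2+b^2},&\text{otherwise.}\end{cases}
\]
For $0<\zeta<1/2$, write $L_\zeta:=\sqrt{2(1-2\zeta)\log J}$ and $\gamma_\zeta:=16J^{-\zeta^2/4}$.

\begin{theorem}\label{t:low}
Let $J\ge2$, $0<\zeta<1/2$ and $R:=C^*L_\zeta$. Every estimator $\hat\psi$ satisfies
\[
\sup_{\M_J}\E|\hat\psi-\psi_0|\ge(1-\gamma_\zeta)R.
\]
If its variance is at most $V$ throughout $\M_J$, then also
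\[
\sup_{\M_J}\big|\E[\hat\psi]-\psi_0\big|\ge R-\sqrt{\gamma_\zeta}\,\big(2R+\sqrt V\big).
\]
\end{theorem}

The proof hides the few donors that resemble the treated unit among the others, as in sparse signal detection \citep{ingster,dj}. The following example indicates why a second shared factor matters.

\begin{example}
Suppose $b=0$. With one shared factor, a donor with an unusual factor is revealed by its unusual target outcome. With two, let most donors be spread along the first coordinate. The reference domain measures this coordinate with error, so the target outcomes vary even among donors with the same reference outcomes. This residual variation conceals the two donors that share the treated unit's second coordinate. The sign of the second target loading then cannot be learned.
\end{example}

Combining the upper and lower bounds gives our main result.

\begin{theorem}\label{t:main}
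Let $\mathcal E_J$ be the set of estimators whose variance is at most $(\log J)^2$ throughout $\M_J$. Then
\[
\inf_{\hat\psi\in\mathcal E_J}\ \sup_{\M_J}\big|\E[\hat\psi]-\psi_0\big|=C^*\sqrt{2\log J}+O\big(\sqrt{\log\log J}\big).
\]
The same expansion holds for $\inf_{\hat\psi}\sup_{\M_J}\E|\hat\psi-\psi_0|$, where the infimum is over all estimators. Both are attained by $\hat\psi^{em}$ if $d_u\ge2$ or $b\ge a$, and by $\hat\psi^{one}$ otherwise.
\end{theorem}

The variance restriction is mild. Every estimator $\hat\psi(w)$ with $w\in\W$ has variance $O(\log J)$, however $w$ is chosen.

\begin{table}[ht]
\centering
\caption{Leading term of the minimax bias, in units of $a\sqrt{2\log J}$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
$b/a$ & $0$ & $1/2$ & $1$ & $2$\\
\midrule
Reference-based weights & 1 & 1 & 1 & 1\\
Estimators in $\mathcal E_J$, $d_u\ge2$ & 0.500 & 0.559 & 0.707 & 0.894\\
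Estimators in $\mathcal E_J$, $d_u=1$ & 0 & 0.447 & 0.707 & 0.894\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab} compares Theorems~\ref{t:ref} and \ref{t:main}. For $d_u\ge2$ we have $C^*\ge a/2$, and reference-only factors keep $a$ away from zero as $T\to\infty$. A longer reference panel therefore cannot remove the $\sqrt{\log J}$ term. Moreover, $C^*$ is strictly increasing in $b$. Target-only factors do not affect the bias of a reference-based rule, but they do raise the smallest attainable bias.

Taking $\tau=0$ and using a pre-intervention period as the reference domain gives the ordinary synthetic control model. For fixed $T$ and $S$, Theorem~\ref{t:main} then gives the sharp constant for that model as well, with $a=\bar\vartheta\sigma_F/\sqrt{T\underline\xi}$ and $b=\sigma_Y/\sqrt S$.

\section{Conclusion}\label{sec:conc}

We determined the leading term of the minimax bias in synthetic control data fusion, for every number of shared factors and every ratio of target-only to reference-only variation. Reference-based rules never attain it. With two or more shared factors, it is attained by switching between the maximum-entropy match and the midrange of all matches.

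These are worst-case, first-order results. The least favorable models have very few donors that resemble the treated unit, and smaller errors are possible when there are many. For a pool of a few dozen donors, the remainder in Theorem~\ref{t:em} can exceed the leading term, so we make no claim of superiority at that size. Whether the optimal constant can be attained without knowing $b/a$ remains open.

\appendix
\section{Proofs}

Throughout, $\ell:=\log J$, and $N_i:=\tilde\Theta\tilde\mu_i^F+(\epsilon_{i,1},\dots,\epsilon_{i,T})^\top$ is the reference noise of unit $i$. For $w\in\Delta$, put $N(w):=\|\sum_iw_iN_i-N_1\|/\sqrt T$. The symbols $\varrho,\varphi,\vartheta,\tilde\vartheta$ without a subscript denote averages over $s$. The untreated mean of unit $i$ is $m_i:=\varrho+\varphi^\top X_i+\vartheta^\top\mu_i$.

\subsection*{Proof of Theorem \ref{t:ref}}

We begin with three lemmas that are also used in the later proofs. The first adapts the decomposition of \citet{adh} and \citet{yang}.

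\begin{lemma}\label{l:dec}
(a) There are sub-Gaussian variables $e_i$ with proxy $a^2$, depending only on $N_i$, and sub-Gaussian variables $v_i$ with proxy $b^2$, jointly independent of the reference noise, such that $Y_i=m_i+v_i+\psi_0\mathbf 1\{i=1\}$ and
\begin{equation}\label{e:dec}
\big|w^\top Y-m_1-w^\top(e+v)\big|\le|e_1|+\Lambda\delta(w)\qquad\text{for all }w\in\Delta.
\end{equation}
Here $e$ and $v$ collect the donor entries. Moreover, $w^{\circ\top}Y-m_1=w^{\circ\top}v$ and $\delta(w^\circ)=N(w^\circ)$.

(b) If $w\in\Delta$ is independent of the reference noise, then $\PP\{N(w)>u\}\le\sqrt2\exp\{-u^2/(8\sigma_0^2)\}$ for all $u>0$.
\end{lemma}

\begin{proof}
(a) Let $v_i=\tilde\vartheta^\top\tilde\mu_i^Y+S^{-1}\sum_s\varepsilon_{i,s}$, which has proxy $b^2$. Let $\beta=\Theta(\Theta^\top\Theta)^{-1}\vartheta$, so that $\Theta^\top\beta=\vartheta$ and $\|\beta\|^2\le\bar\vartheta^2/(T\underline\xi)$. Then $e_i:=-\beta^\top N_i$ has proxy $\tau^2\|\tilde\Theta^\top\beta\|^2+\sigma_F^2\|\beta\|^2\le a^2$. With $\rho=(\rho_1,\dots,\rho_T)^\top$, we have
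\[
m_i=g_i+e_i,\qquad g_i:=\varrho+\varphi^\top X_i+\beta^\top(\bar F_i-\rho-\Phi Z_i).
\]
By Cauchy--Schwarz, $|\sum_iw_ig_i-g_1|\le\Lambda\delta(w)$, which gives \eqref{e:dec}. The claims about $w^\circ$ follow from Assumption~\ref{a:hull}.

(b) Condition on $w$. The $t$th coordinate $G_t$ of $\sum_iw_iN_i-N_1$ has proxy $p_t:=2(\tau^2\|\tilde\theta_t\|^2+\sigma_F^2)$, and $p:=\sum_tp_t\le2T\sigma_0^2$. Coordinates with $p_t=0$ vanish and can be dropped. If $G'$ is an independent standard normal variable, then
\[
\E\exp\{G_t^2/(4p_t)\}=\E\exp\{G_tG'/\sqrt{2p_t}\}\le\E\exp(G'^2/4)=\sqrt2.
\]
Jensen's inequality with weights $p_t/p$ gives $\E\exp\{\sum_tG_t^2/(4p)\}\le\sqrt2$. Markov's inequality completes the proof.
\end{proof}

Every $w\in\W$ has $\delta(w)\le c+\delta(w^\circ)$. Hence, for all $w\in\W$,
\begin{equation}\label{e:crude}
|\hat\psi(w)-\psi_0|\le\Gamma:=\max_{i\ge2}|e_i+v_i|+|e_1|+|v_1|+\Lambda\{c+N(w^\circ)\}.
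\end{equation}
A union bound gives $\PP\{\max_{i\ge2}|e_i+v_i|>\nu\sqrt{2(\ell+x)}\}\le2\exp(-x)$ for $x>0$. With the default value of $c$, it follows that $\E\Gamma^2=O(\ell)$.

\begin{lemma}\label{l:gauss}
Let $d\le\min(2,d_u)$, let $\mathbf n\in\R^d$ be a unit vector, and let $\psi_0\in\R$. Let $\bar\mu_1,\dots,\bar\mu_{J+1}\in\R^d$, with $\bar\mu_1$ in the convex hull of the others. Then $\M_J$ contains a model whose data, after a fixed one-to-one transformation, consist of independent variables
\[
U_i\sim \mathcal N(\bar\mu_i,a^2I_d),\qquad Y_i\sim\mathcal N\big(\mathbf n^\top\bar\mu_i+\psi_0\mathbf 1\{i=1\},\,b^2\big),
\]
and of independent residuals whose law does not depend on these parameters. The reference data are a function of the $U_i$ and the residuals.
\end{lemma}

\begin{proof}
Set the intercepts and covariates to zero, and take all noise Gaussian with variances equal to the proxies. Let $H$ be a $T\times d_u$ matrix with orthonormal columns, and let $H_d$ consist of its first $d$ columns. Padding with zeros where necessary, set
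\[
\Theta=\sqrt{T\underline\xi}\,H,\quad \tilde\Theta=\sqrt T\,\bar{\tilde\theta}H_d,\quad \mu_i=\bar\mu_i/\bar\vartheta,\quad \vartheta_s=\bar\vartheta\mathbf n,\quad\tilde\vartheta_s=\bar{\tilde\vartheta},\quad\alpha_s=\psi_0.
\]
Take $U_i=\bar\vartheta H_d^\top\bar F_i/\sqrt{T\underline\xi}$. The residuals $(I-H_dH_d^\top)\bar F_i$ and $(Y_{i,s}-Y_i)_s$ are projections of the Gaussian shocks orthogonal to those entering $U_i$ and $Y_i$.
\end{proof}

The third lemma is the standard truncated second-moment argument from sparse detection.

\begin{lemma}\label{l:hide}
Let $Q_0=\mathcal N(0,\Sigma)$ and $Q_1=\mathcal N(y,\Sigma)$, with $\Sigma$ nonsingular and $0<y^\top\Sigma^{-1}y\le L_\zeta^2$. Let $Q\le2Q_1$ be a probability measure, let $f=dQ/dQ_0$, and let $M=2J^{1-\zeta}$. Then $Q(f>M)\le2J^{-\zeta^2/4}$.

Moreover, take $n\ge J/3$ independent draws from $Q_0$, and replace a uniformly chosen one by a draw from $Q$. The resulting law is within $\gamma_\zeta/4$ of $Q_0^{\otimes n}$ in total variation.
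\end{lemma}

\begin{proof}
Let $D^2=y^\top\Sigma^{-1}y$. Under $Q_1$, $\log(dQ_1/dQ_0)\sim\mathcal N(D^2/2,D^2)$, and $f>M$ forces this variable to exceed $(1-\zeta)\ell$. Since $(1-\zeta)\ell-D^2/2\ge\zeta\ell$ and $D^2\le2\ell$, we get $Q(f>M)\le2\exp(-\zeta^2\ell/4)$.

The total variation distance is $\frac12\E|n^{-1}\sum_{k\le n}f_k-1|$, where the $f_k$ are independent copies of $f$ under $Q_0$. Split $f$ into $f\mathbf 1\{f\le M\}$, whose variance is at most $M$, and $f\mathbf 1\{f>M\}$, whose mean is $Q(f>M)$. The distance is then at most $\frac12\sqrt{M/n}+Q(f>M)\le4J^{-\zeta^2/4}$.
\end{proof}

\paragraph{Upper bound.} A reference-based $w$ is independent of $v$, so $\E[w^\top v]=0$. Also $|\E[w^\top e]|\le aL$, because $\E\max_i(\pm e_i)\le aL$. If $w\in\W$, then \eqref{e:dec} bounds the absolute bias by $aL+\E|e_1|+\Lambda\{c+\E N(w^\circ)\}=aL+O(\sqrt{\log\ell})$.

\paragraph{Lower bound.} In Lemma~\ref{l:gauss}, take $d=1$ and $\mathbf n=1$. For a donor $k$, let $P_k$ be the model with $\bar\mu_1=\bar\mu_k=aL_\zeta$ and all other $\bar\mu_i=0$. The bias under $P_k$ is $aL_\zeta(1-\E_kw_k)$. Let $P_0$ be the auxiliary law in which unit $1$ is unchanged and all donors have $\bar\mu_i=0$.

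On the reference data, $dP_k/dP_0=f(U_k)$, where $f$ is as in Lemma~\ref{l:hide} with $Q=Q_1=\mathcal N(aL_\zeta,a^2)$. Since $0\le w_k\le1$, we have $\E_kw_k\le M\E_0w_k+Q(f>M)$. Since $\sum_kw_k=1$, the average of this bound over $k$ is at most $2J^{-\zeta}+2J^{-\zeta^2/4}\le\gamma_\zeta$. So the bias under some $P_k$ is at least $(1-\gamma_\zeta)aL_\zeta$. For large $J$, choose
\begin{equation}\label{e:zeta}
\zeta=4\sqrt{(\log\ell)/\ell},\qquad\text{so that}\qquad\gamma_\zeta=16\ell^{-4},\qquad 0\le L-L_\zeta\le2\zeta L=O(\sqrt{\log\ell}).
\end{equation}
This proves the theorem.\qed

\subsection*{Proof of Theorem \ref{t:em}}

The main step is the following dichotomy. Part (i) is the familiar entropy bound on selection bias \citep[see][]{rz}. Part (ii) controls an entire convex set through its maximum-entropy element, using the information projection inequality of \citet{csiszar}.

\begin{lemma}\label{l:ent}
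Let $\mathcal H$ be a $\sigma$-field. Let $e\in\R^J$ be $\mathcal H$-measurable and let $v\in\R^J$ be independent of $\mathcal H$. Suppose their coordinates are sub-Gaussian with proxies $a^2$ and $b^2$, where $a,b\ge0$ are not both zero. Let $\mathcal K\subset\Delta$ be an $\mathcal H$-measurable compact convex set, with maximum-entropy element $q$ when it is nonempty. For each $x>0$, with probability at least $1-4\exp(-x)$, either $\mathcal K$ is empty or both of the following hold:
\begin{enumerate}
\item[(i)] if $\Ent(q)\ge a^2\ell/\nu^2$, then $|q^\top e|\le hL+a\sqrt{2x}$;
\item[(ii)] if $\Ent(q)<a^2\ell/\nu^2$, then $\max_{w\in\mathcal K}|w^\top(e+v)|\le2C(a,b)L+2\nu\sqrt x$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $a=0$, then (i) is trivial and (ii) is vacuous, so let $a>0$. We prove each bound without the absolute value, with failure probability $\exp(-x)$. The same argument applies to $(-e,-v)$.

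(i) Fix $\lambda>0$. By Jensen's and Markov's inequalities, with probability at least $1-\exp(-x)$,
\[
\lambda q^\top e+\Ent(q)\le\log\sum_i\exp(\lambda e_i)\le\ell+a^2\lambda^2/2+x.
\]
If $\Ent(q)\ge a^2\ell/\nu^2$, then $q^\top e\le(b^2\ell/\nu^2+x)/\lambda+a^2\lambda/2$. The minimizing $\lambda$ is nonrandom and gives $q^\top e\le a\sqrt{2(b^2\ell/\nu^2+x)}\le hL+a\sqrt{2x}$.

(ii) Let $w\in\mathcal K$. By convexity of $\mathcal K$, the derivative of $\Ent$ at $q$ in the direction $w-q$ is nonpositive. Hence $w$ is supported on $I:=\{i:q_i>0\}$, and
\begin{equation}\label{e:pyth}
-\sum_{i\in I}w_i\log q_i\le\Ent(q).
\end{equation}
Let $\eta=1$ if $b\le a$, and $\eta=a^2/b^2$ otherwise. For fixed $\lambda>0$, define
\[
\Xi:=\sum_{i\in I}q_i^{1-\eta}\exp\{\lambda(e_i+v_i)\},
\]
with $\Xi=0$ if $\mathcal K$ is empty. Each $i\in I$ satisfies $\lambda(e_i+v_i)+(1-\eta)\log q_i\le\log\Xi$. Averaging with weights $w_i$ and using \eqref{e:pyth}, we obtain
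\begin{equation}\label{e:unif}
\lambda\max_{w\in\mathcal K}w^\top(e+v)\le(1-\eta)\Ent(q)+\log\Xi.
\end{equation}
To bound $\E\,\Xi$, condition on $\mathcal H$, apply H\"older's inequality with $\sum_iq_i=1$, and then apply Jensen's inequality:
\[
\E\,\Xi\le \exp(b^2\lambda^2/2)\ \E\Big[\Big\{\sum_i\exp(\lambda e_i/\eta)\Big\}^{\eta}\Big]\le J^\eta\exp(A\lambda^2/2),\qquad A:=\frac{a^2}{\eta}+b^2.
\]
So $\log\Xi\le\eta\ell+A\lambda^2/2+x$ with probability at least $1-\exp(-x)$. If also $\Ent(q)<a^2\ell/\nu^2$, then \eqref{e:unif} gives
\[
\max_{w\in\mathcal K}w^\top(e+v)\le\frac{B\ell+x}{\lambda}+\frac{A\lambda}2,\qquad B:=\frac{(1-\eta)a^2}{\nu^2}+\eta=\frac{a^2+\eta b^2}{\nu^2}.
\]
The minimizing $\lambda$ is nonrandom and yields $\sqrt{2A(B\ell+x)}\le\sqrt{AB}\,L+\sqrt{2Ax}$. If $b\le a$, then $A=\nu^2$ and $B=1$. If $b>a$, then $A=2b^2$ and $B=2a^2/\nu^2$. In both cases $\sqrt{AB}=2C(a,b)$ and $A\le2\nu^2$.
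\end{proof}

Apply Lemma~\ref{l:ent} to $\mathcal K=\W$, with $\mathcal H$ generated by the reference noise. Since $w^e$ is $\mathcal H$-measurable, $w^{e\top}v$ is sub-Gaussian with proxy $b^2$. Outside an event of the probability stated in the theorem, the conclusions of Lemma~\ref{l:ent} hold together with
\[
\delta(w^\circ)\le c,\qquad|e_1|\le a\sqrt{2x},\qquad\max\{|v_1|,|w^{\circ\top}v|,|w^{e\top}v|\}\le b\sqrt{2x}.
\]
In that case $\W=\{w\in\Delta:\delta(w)\le c\}$ and $w^\circ\in\W$. Recall that $\hat\psi^{em}-\psi_0=v_1-(\hat w^\top Y-m_1)$ and that $a+b\le\sqrt2\nu$.

Suppose first that $\Ent(w^e)\ge a^2\ell/\nu^2$, so that $\hat w=w^e$. Then \eqref{e:dec} and part (i) give
\[
|\hat\psi^{em}-\psi_0|\le hL+\Lambda c+2(a+b)\sqrt{2x}\le C(a,b)L+\Lambda c+4\nu\sqrt x.
\]

Otherwise, $\hat w$ is the midrange. Both $w^{+\top}Y-m_1$ and $m_1-w^{-\top}Y$ lie in the interval
\[
\Big[-b\sqrt{2x},\ \ 2C(a,b)L+2\nu\sqrt x+a\sqrt{2x}+\Lambda c\Big].
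\]
The lower endpoint follows by comparison with $w^\circ\in\W$, and the upper endpoint follows from \eqref{e:dec} and part (ii). Now $\hat w^\top Y-m_1$ is half the difference of these two numbers. Its absolute value is thus at most half the length of the interval, and so at most $C(a,b)L+\Lambda c/2+2\nu\sqrt x$. Adding $|v_1|\le\nu\sqrt{2x}$ proves the theorem.

For Remark~\ref{r:mid}, replace part (ii) by $\max_{i\ge2}|e_i+v_i|\le\nu L+\nu\sqrt{2x}$, which holds with probability at least $1-2\exp(-x)$ without any condition on the entropy.\qed

\subsection*{Proof of Corollary \ref{c:em}}

Take $x=2\log\ell$, so that $c^2=8\sigma_0^2x$. The exceptional event in Theorem~\ref{t:em} has probability at most $14\ell^{-2}$. By \eqref{e:crude} and Cauchy--Schwarz, it contributes $O(\ell^{-1/2})$ to $\E|\hat\psi^{em}-\psi_0|$. The variance is at most $\E\Gamma^2=O(\ell)$.\qed

\subsection*{Proof of Theorem \ref{t:one}}

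Let $x=2\log\ell$. Until $K$ is fixed below, the implied constants do not depend on it. With probability $1-O(\ell^{-2})$,
\[
\delta(w^\circ)\le c,\qquad |e_1|+|v_1|+|w^{\circ\top}v|=O(\sqrt x),\qquad\max_{i\ge2}|e_i+v_i|=O(L).
\]
On this event, \eqref{e:dec} shows that every active $j$ has $|j-m_1|=O(L)$. So the active integers lie in a nonrandom set $\mathcal J$ of size $O(\sqrt\ell)$.

Each $\mathcal V_j$ is a function of $v$, and hence is independent of the reference noise. We may therefore apply Lemma~\ref{l:ent} to $\mathcal V_j$ with $(e,a)$ and $(v,b)$ exchanged, noting that $C(b,a)=h$ because $a>b$. We may also apply Lemma~\ref{l:dec}(b) to the maximum-entropy element of $\mathcal V_j$. Take a union bound over $j\in\mathcal J$. With probability $1-O(\ell^{-3/2})$, every active $j$ then satisfies
\begin{align}
D_j=-1\ &\Longrightarrow\ |j-m_1|\le2hL+O(\sqrt x),\label{e:one1}\\
D_j\ge0\ &\Longrightarrow\ |w^{j\top}v|\le hL+O(\sqrt x)\ \text{ and }\ N(w^j)\le c.\notag
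\end{align}
Here \eqref{e:one1} follows from part (ii) and \eqref{e:dec}, applied to a $w\in\mathcal V_j$ with $\delta(w)\le c$.

Suppose $D_j\ge0$, and let $r_j=\sum_iw_i^j\mu_i-\mu_1$, which is a scalar because $d_u=1$. Since $w^j$ matches the covariates exactly,
\[
w^{j\top}Y-m_1=\vartheta r_j+w^{j\top}v,\qquad\Big|D_j-|r_j|\,\|\Theta\|/\sqrt T\Big|\le N(w^j).
\]
With $\kappa:=|\vartheta|\sqrt T/\|\Theta\|\le\Lambda$, it follows that
\begin{equation}\label{e:one2}
D_j\ge0\ \Longrightarrow\ \big|\,|j-m_1|-\kappa D_j\big|\le hL+O(\sqrt x).
\end{equation}

The integer $j^\circ=\lfloor w^{\circ\top}Y\rfloor$ is active, and $|j^\circ-m_1|=O(\sqrt x)$. We claim that it is plausible if $K$ is large enough. Let $k$ be active with $|k-j^\circ|>2hL+K\sqrt{\log\ell}$. Then \eqref{e:one1} forces $D_k\ge0$, and \eqref{e:one2} gives $\kappa D_k\ge hL+K\sqrt{\log\ell}-O(\sqrt x)$. On the other hand, either $D_{j^\circ}=-1$ or $\kappa D_{j^\circ}\le hL+O(\sqrt x)$. In both cases $D_k>D_{j^\circ}$, which proves the claim. Fix such a $K$.

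Two plausible integers differ by at most $2hL+K\sqrt{\log\ell}$, since otherwise each would have a larger score than the other. The midpoint of the plausible integers is thus within $hL+O(\sqrt x)$ of $j^\circ$, and hence of $m_1$. So $|\hat\psi^{one}-\psi_0|\le hL+O(\sqrt x)$ with probability $1-O(\ell^{-3/2})$.

Finally, every active integer is within $1$ of $w^\top Y$ for some $w\in\W$, so $|\hat\psi^{one}-\psi_0|\le\Gamma+1$ always. Cauchy--Schwarz and $\E\Gamma^2=O(\ell)$ complete the proof.\qed

\subsection*{Proof of Theorem \ref{t:low}}

Assume $R>0$, as otherwise there is nothing to prove, and fix $0<r<R$. We construct two priors on the models of Lemma~\ref{l:gauss}, indexed by a sign. They share the same $\bar\mu_1$, and they have $\mathbf n^\top\bar\mu_1=\pm r$ and $\psi_0=\mp r$. The observation $(U_1,Y_1)$ then has the same law under both priors and is independent of the donors. Let $P_\pm$ be the resulting laws of the data. We show that their total variation distance is at most $\gamma_\zeta$.

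\paragraph{Case 1: $d_u=1$ or $b\ge a$.} Here $C^*=h$ and $b>0$. Take $d=1$, $\mathbf n=\pm1$ and $\bar\mu_1=r$. One uniformly chosen donor has $\bar\mu_i=r$, and the others have $\bar\mu_i=0$. The pair $(U_i,Y_i)$ of an ordinary donor has law $Q_0=\mathcal N(0,\mathrm{diag}(a^2,b^2))$. The law of the chosen donor is shifted by $y=(r,\pm r)$, and
\[
y^\top\Sigma^{-1}y=r^2(a^{-2}+b^{-2})=r^2/h^2<L_\zeta^2.
\]
By Lemma~\ref{l:hide}, both laws of the donors are within $\gamma_\zeta/4$ of $Q_0^{\otimes J}$.

\paragraph{Case 2: $d_u\ge2$ and $b<a$.} Here $C^*=\nu/2$. Take $d=2$ and
\[
k_1=\sqrt{\frac{a^2-b^2}{2a^2}},\qquad k_2=\sqrt{\frac{a^2+b^2}{2a^2}},\qquad\mathbf n=(k_1,\pm k_2),\qquad\bar\mu_1=(0,r/k_2).
\]
Ordinary donors have $\bar\mu_i=(z_i,0)$, with independent $z_i\sim\mathcal N(0,\omega^2)$. The law $Q_0=\mathcal N(0,\Sigma)$ of their observation $(U_i,Y_i)\in\R^3$ does not depend on the sign. Under $Q_0$, the coordinate $U_{i,2}$ has variance $a^2$ and is independent of $(U_{i,1},Y_i)$, and
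\[
\mathrm{var}(Y_i\mid U_{i,1})=b^2+\frac{k_1^2a^2\omega^2}{a^2+\omega^2}>0.
\]
In particular, $\Sigma$ is nonsingular.

Split the donors into two groups, each of size at least $J/3$. Independently in each group, choose one donor uniformly and give it $\bar\mu_i=(z_i,r/k_2)$. Condition this $z_i$ to be positive in the first group and negative in the second. Then $\bar\mu_1$ lies on the segment between the two chosen donors, so every model in the support of the priors belongs to $\M_J$.

Without the conditioning, a chosen donor would have law $Q_1=\mathcal N(y,\Sigma)$ with $y=(0,r/k_2,\pm r)$. With it, the law is some $Q\le2Q_1$. Since $k_2^2a^2=b^2+k_1^2a^2=\nu^2/2$, as $\omega\to\infty$ we have
\[
y^\top\Sigma^{-1}y=\frac{r^2}{k_2^2a^2}+\frac{r^2}{\mathrm{var}(Y_i\mid U_{i,1})}\ \longrightarrow\ \frac{4r^2}{\nu^2}<L_\zeta^2.
\]
Fix $\omega$ so large that $y^\top\Sigma^{-1}y\le L_\zeta^2$. By Lemma~\ref{l:hide} applied to each group, both laws of the donors are within $\gamma_\zeta/2$ of $Q_0^{\otimes J}$.

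\paragraph{Conclusion.} In both cases $P_+$ and $P_-$ are within $\gamma_\zeta$ in total variation. Therefore
\[
\E_+|\hat\psi+r|+\E_-|\hat\psi-r|\ge2r\int\min(dP_+,dP_-)\ge2r(1-\gamma_\zeta).
\]
Letting $r\uparrow R$ proves the first claim.

For the second, let $\mathcal B$ be the worst-case absolute bias. We may assume $\mathcal B\le R$. Then $\E[\hat\psi^2]\le(r+\mathcal B)^2+V\le(2R+\sqrt V)^2$ in every model in the support of the priors. By Cauchy--Schwarz,
\[
2r-2\mathcal B\le\E_-\hat\psi-\E_+\hat\psi\le\Big(\int|dP_+-dP_-|\Big)^{1/2}\big(\E_+\hat\psi^2+\E_-\hat\psi^2\big)^{1/2}\le2\sqrt{\gamma_\zeta}\,\big(2R+\sqrt V\big).
\]
Letting $r\uparrow R$ completes the proof.\qed

\subsection*{Proof of Theorem \ref{t:main}}

The upper bounds are Corollary~\ref{c:em} and Theorem~\ref{t:one}. Both estimators have variance $O(\ell)$, so they belong to $\mathcal E_J$ for large $J$. The lower bounds follow from Theorem~\ref{t:low} with $V=\ell^2$ and with $\zeta$ as in \eqref{e:zeta}, because then $R=C^*L-O(\sqrt{\log\ell})$ and $\sqrt{\gamma_\zeta}\,(2R+\sqrt V)=O(1/\ell)$.\qed

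\end{document}
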